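# How Often Proportional Fairness Exists in Combinatorial Optimization with Random Linear Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proportional fairness (PF) can always be achieved over a compact convex set of positive utilities, but over a finite set it may fail. Nguyen, Baiou, Nguyen and Vo reported that PF solutions nevertheless exist in most of their random test instances, with little dependence on size.

This paper proves a general law of this kind for linear objectives. The feasible set is any finite set of nonzero nonnegative vectors. The weights are independent, positive and log-concave, and the weights of one element have the same law in all $d$ objectives. For two objectives with uniform weights, a PF solution exists with probability at least $1/3$, whatever the size and structure of the feasible set. No constant above $2/3$ is valid.

Our main result covers every $d$ and every log-concave weight density $f$. The worst existence probability over all feasible sets lies between $(C(1+\Gamma))^{1-d}$ and $(1+\Gamma)^{1-d}$, where $C$ is an absolute constant and $\Gamma$ is an explicit parameter of $f$. Thus a size-independent guarantee holds exactly when $\Gamma$ is finite. It holds for uniform weights and fails for exponential weights.

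**Keywords:** Multi-Objective Combinatorial Optimization · Proportional Fairness · Nash Bargaining Solution · Random Instances · Log-Concavity

## 1 Introduction

Proportional fairness (PF) is a standard rule for balancing several utilities in networks, resource allocation and social choice [1]. A solution is proportionally fair if no alternative gives a positive sum of relative improvements. Over a convex set, it is the Nash bargaining solution [2]. Over a finite set the requirement is much stronger: a single feasible solution must maximize the product of the utilities even among all lotteries over solutions. Such a solution need not exist [3].

Nguyen, Baiou, Nguyen and Vo [4] gave an exact algorithm that, for two objectives, finds the PF solution or reports that there is none. The practical value of the concept depends on how often the first outcome occurs. On random spanning tree instances with a sum objective and a bottleneck objective, they observed a frequency of about 85%. They suggested that existence depends on the weights and the graph structure more than on size, and they named linear objectives as a case for further study.

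Here we determine, up to an absolute constant per objective, the worst-case probability of existence for $d$ random linear objectives. We assume that the weights are independent and log-concave, and that each element has the same weight law in all objectives. For $d=2$ and uniform weights, the probability is at least $1/3$ for every feasible set (Theorem 1). This covers trees, matchings, tours and knapsacks of all sizes. For general $d$, one parameter of the weight law governs the worst case (Theorems 2 and 3). The guarantee may be surprising, because the convex hull of the objective vectors can have very many vertices, and its Nash point must fall exactly on one of them. Bottleneck objectives, including the one tested in [4], are outside our model.

Earlier probabilistic existence results in fair division concern the allocation of goods under weaker requirements, such as envy-freeness [5], [6] or a proportional share for each agent [7]. The latter is called proportional fairness in [7], but it is a different notion. For general constraints, Fain, Munagala and Shah [8] obtain approximate core guarantees. Smoothed analysis gives bounds valid for arbitrary binary feasible sets, but for the number of Pareto optima [9]. We know of no earlier lower bound on the probability of exact PF that holds for all feasible sets.

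Our method compares PF with an auxiliary solution that always exists. The auxiliary solution is attained at a vertex for the same kind of reason that Nash Fairness solutions always exist for minimization [10]. We count both kinds of solutions with a formula of Kac–Rice type [11] and compare the two integrands. The comparison uses classical ideas from stochastic inequalities for weighted sums [12], majorization [13] and exponential families [14].

Section 2 expresses the existence probability as an integral. Section 3 proves the lower bounds, and Section 4 proves the upper bounds on a selection problem. Section 5 concludes. Two technical proofs are in the Appendix.

## 2 Characterization of the existence probability

Let $d\ge2$ and let $\mathcal X\subset\mathbb R_+^n\setminus\{0\}$ be finite and nonempty. We consider
$$\max_{x\in\mathcal X}\ (P_1(x),\dots,P_d(x)),\qquad P_i(x)=\sum_{e=1}^n c_{ie}x_e .$$
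Throughout, the weights $c_{ie}$ are independent, and $c_{1e},\dots,c_{de}$ have the same log-concave density $f_e$ on $(0,\infty)$. Unless stated otherwise, we take $f_e$ to be positive exactly on an open interval.

A vector $x\in\mathcal X$ is a *PF solution* if
$$\sum_{i=1}^d\frac{P_i(x')}{P_i(x)}\le d,\qquad\forall x'\in\mathcal X. \tag{1}$$
Let $\mathcal E$ be the event that one exists. All PF solutions have the same objective vector [3], so almost surely there is at most one.

Condition (1) is invariant under rescaling each objective. Hence our results also cover, for example, continuous uniform weights on $[100,900]$ for one objective and on $[10,90]$ for another. Some symmetry between objectives is necessary: if $\mathcal X=\{(1,0),(0,1)\}$, $c_{11},c_{22}>2$ and $c_{12},c_{21}<1$, there is no PF solution.

For a log-concave density $f$, put $f_\beta(u)=e^{\beta u}f(u)$. When $f_\beta$ is integrable, let $\mu_\beta$ and $\sigma_\beta^2$ be its mean and variance after normalization. The *elasticity* of $f$ is
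$$\Gamma(f)=\sup_{\beta}\frac{\beta\sigma_\beta^2}{\mu_\beta}=\sup_\beta\frac{\mathrm d\log\mu_\beta}{\mathrm d\log\beta}\in(0,\infty], \tag{2}$$
where $\beta>0$ ranges over the values for which $f_\beta$ is integrable. Scaling the weights preserves $\Gamma$, and a positive shift cannot increase it.

- Every uniform density has $\Gamma\le1$, since on $[0,1]$ we have $\sigma_\beta^2\le\min(1/4,\beta^{-2})$ and $\mu_\beta\ge1/2$.
- The half-normal density has $\Gamma=1$, since $\sigma_\beta^2\le1$ and $\mu_\beta\ge\beta$, with asymptotic equality as $\beta\to\infty$.
- The exponential density has $\Gamma=\infty$, since the ratio in (2) is $\beta/(1-\beta)$.

Let $H=\{t\in\mathbb R^d:\sum_it_i=0\}$, let $\Pi$ be the orthogonal projection onto $H$, and let $\mathbf 1=(1,\dots,1)$. For $t\in H$, define the combined weights $w_e=\sum_ie^{t_i}c_{ie}$. We call $x$ *$t$-optimal* if it maximizes $w\cdot x$ over $\mathcal X$. Its *share vector* $Y=Y(x,t)\in\mathbf 1+H$ has coordinates
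$$Y_i=\frac{d\,e^{t_i}P_i(x)}{w\cdot x}.$$
For each $x$, exactly one $t$ gives $Y(x,t)=\mathbf 1$. By (1), $x$ is a PF solution if and only if it is $t$-optimal for this $t$. For $d=2$, this is Theorem 1 of [4].

The vector $w$ determines the $t$-optimal solutions but leaves their shares random. Let $g=g_{x,t,w}$ be the conditional density of $Y(x,t)$ given $w$. We always use the version obtained by integrating the joint density over affine fibers, and we only consider $w$ of positive density. Then $g$ is a convolution of log-concave densities. It is therefore log-concave, and it is positive exactly on a bounded open convex subset of $\mathbf 1+H$. Put
$$D_t(y)=\sum_{x\in\mathcal X}\mathbb E\big[\mathbb 1\{x\text{ is }t\text{-optimal}\}\,g_{x,t,w}(y)\big],\qquad B(y)=\operatorname{diag}(y)-\frac{yy^T}{d}.$$
For positive $y\in\mathbf 1+H$, $B(y)$ is a positive semidefinite operator on $H$, and $B(\mathbf 1)$ is the identity. Derivatives in $t$ and their determinants are taken on $H$.

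**Lemma 1.** *Let $y(\cdot)$ be a $C^1$ map from an open subset of $H$ to the positive vectors of $\mathbf 1+H$, and let $\Omega$ be a Borel subset of its domain. The expected number of pairs $(x,t)\in\mathcal X\times\Omega$ such that $x$ is $t$-optimal and $Y(x,t)=y(t)$ is*
$$\int_\Omega D_t(y(t))\,\big|\det\big(y'(t)-B(y(t))\big)\big|\,\mathrm dt .$$
*In particular,*
$$\Pr(\mathcal E)=\int_HD_t(\mathbf 1)\,\mathrm dt. \tag{3}$$

*Proof.* Fix $x$. Let $h_t(v)$ be the density of $P(x)$ at $v$ on the event that $x$ is $t$-optimal, defined by integration over the fiber $\{c:P(x)=v\}$. We have $Y(x,t)=y(t)$ if and only if $P(x)=\Xi(\rho,t)$ for a unique $\rho>0$, where
$$\Xi_i(\rho,t)=\rho\,e^{-t_i}y_i(t).$$

Since $\prod_ie^{-t_i}=1$, these row factors can be removed from the Jacobian determinant of $\Xi$. The remaining columns are $y$ and $\rho(y'-\operatorname{diag}(y))\xi$, with $\xi$ running over an orthonormal basis of $H$. Adding multiples of $y$ turns the latter into $\rho(y'-B(y))\xi\in H$. Hence
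$$|\det\Xi'|=\sqrt d\,\rho^{d-1}\,|\det(y'-B(y))|.$$

Almost every $v$ has countably many preimages. By the area formula, the expected number of admissible $t\in\Omega$ is
$$\int\sum_{\substack{(\rho,t)\in\Xi^{-1}(v)\\ t\in\Omega}}h_t(v)\,\mathrm dv=\int_\Omega\int_0^\infty h_t(\Xi(\rho,t))\,|\det\Xi'|\,\mathrm d\rho\,\mathrm dt .$$
Slicing the integral over $w$ according to $\rho=w\cdot x/d$ gives
$$\mathbb E\big[\mathbb 1\{x\text{ is }t\text{-optimal}\}\,g_{x,t,w}(y(t))\big]=\sqrt d\int_0^\infty\rho^{d-1}h_t(\Xi(\rho,t))\,\mathrm d\rho .$$
Summing over $x$ proves the first claim. The choice $y\equiv\mathbf 1$ counts PF solutions and gives (3). □

## 3 Lower bounds for arbitrary feasible sets

### 3.1 Proof construction

We have no information on which solutions are $t$-optimal, so we do not evaluate (3) directly. Instead, we choose a map $y(\cdot)$ for which the count in Lemma 1 is almost surely at least one. It then suffices to compare two values of $g$, and this comparison does not involve the feasible set.

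**Lemma 2.** *Let $\varphi:H\to\mathbb R$ be $C^1$, and $C^2$ away from $0$. Suppose that $\nabla\varphi(0)=0$ and that $\varphi(t)-d\max_it_i\to\infty$ as $\|t\|\to\infty$. Put $y(t)=\mathbf 1+\nabla\varphi(t)$ and*
$$\Omega=\{t\ne0:\ y(t)>0,\ \nabla^2\varphi(t)\succeq B(y(t))\}.$$
*If, for all $t\in\Omega$ and all $x,w$,*
$$g_{x,t,w}(y(t))\,\det\big(\nabla^2\varphi(t)-B(y(t))\big)\le L\,g_{x,t,w}(\mathbf 1), \tag{4}$$
*then $\Pr(\mathcal E)\ge1/L$.*

*Proof.* Let $G_x(t)=d\log\sum_ie^{t_i}P_i(x)$. Its gradient is $Y(x,t)-\mathbf 1$ and its Hessian is $B(Y(x,t))$. By the growth assumption, $G_x(t)-\varphi(t)$ has a maximizer $(x,t)\in\mathcal X\times H$.

At this maximizer, $x$ is $t$-optimal. The first- and second-order conditions give $Y(x,t)=y(t)$ and, if $t\neq0$, $t\in\Omega$. The case $t=0$ requires $P_1(x)=\dots=P_d(x)$, which has probability zero. Thus the expected count in Lemma 1 is at least $1$. By (3) and (4), it is at most $L\Pr(\mathcal E)$. □

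### 3.2 Statement and proofs for two objectives

In this subsection, we also assume that each function $u\mapsto f_e(\sqrt u)$ is log-concave. This holds for uniform densities. It also holds for normal densities with nonnegative mean, truncated to any interval of $(0,\infty)$.

**Lemma 3.** *Under this assumption, let $d=2$, $\tau=t_1-t_2$ and $z=2\tanh\tau$. Then $g_{x,t,w}(1,1)\ge g_{x,t,w}(1+z,1-z)$.*

*Proof.* By symmetry, take $\alpha=e^\tau\ge1$. Given $w$, the two weights $(p,q)$ of an element $e$ lie on a line $\alpha p+q=\text{const}$. Their density there is proportional to $f(p)f(q)$, where $f=f_e$. We claim that any two points of this line satisfy
$$p<p',\quad p+p'\ge\alpha(q+q')\quad\Longrightarrow\quad f(p)f(q)\ge f(p')f(q'). \tag{5}$$

We may assume $f(p')f(q')>0$. From $q-q'=\alpha(p'-p)$ and the hypothesis, we get
$$p\ge q',\qquad p+q\ge p'+q',\qquad p^2+q^2\le p'^2+q'^2 .$$
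In particular, $p,q\in[q',p']$. If $f(p')\ge f(q')$, bound $\log f$ below by its chord on $[q',p']$. The chord has nonnegative slope, so the second inequality gives (5). Otherwise, bound $\log f(\sqrt{\cdot})$ below by its chord on $[q'^2,p'^2]$. That chord has negative slope, so the third inequality gives (5).

Every nonempty strict superlevel set of $f(p)f(q)$ on the line is an open segment, and its midpoint satisfies $p\le\alpha q$. Otherwise, shifting both endpoints slightly toward smaller $p$ would contradict (5). The conditional law of $(p,q)$ is a mixture of the uniform laws on these segments.

Now fix one segment for each element. Then
$$Y_1-1=\frac{\sum_ex_e(\alpha c_{1e}-c_{2e})}{\sum_ex_e(\alpha c_{1e}+c_{2e})}$$
is a sum of independent uniform variables, because the denominator is fixed. Its density is symmetric and unimodal, with center at most $(\alpha^2-1)/(\alpha^2+1)=z/2$. Hence its value at $0$ is at least its value at $z$. Averaging over the segments completes the proof. □

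**Theorem 1.** *Let $d=2$, and suppose that $f_e(u)$ and $f_e(\sqrt u)$ are log-concave for every $e$. Then, for every feasible set $\mathcal X$, a PF solution exists with probability at least $1/3$.*

*Proof.* Apply Lemma 2 with $\varphi(t)=2\log\cosh(t_1-t_2)$. Then $y(t)=(1+z,1-z)$, with $z$ as in Lemma 3. On the line $H$, we have $\nabla^2\varphi=4-z^2$ and $B(y)=1-z^2$. Their difference is $3$, so Lemma 3 gives (4) with $L=3$. □

### 3.3 Statement and proofs for any number of objectives

We now drop the additional assumption. Suppose only that $\Gamma(f_e)\le\Gamma<\infty$ for all $e$, and put $K=100(1+\Gamma)$. In place of Lemma 3, we compare values of the Cramér transform of $g$,
$$I(z)=\sup_\xi\Big(\xi\cdot z-\log\int e^{\xi\cdot u}g(u)\,\mathrm du\Big),\qquad z\in\mathbf 1+H.$$

We use three standard facts [14]. First, $I$ is convex and is finite exactly on the open set $\{g>0\}$. Second, the relative entropy with respect to $g$ of any law with mean $z$ is at least $I(z)$. Third, if $g(z)>0$, equality is attained by an exponential tilt of $g$.

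**Lemma 4.** *If $I(z)\le I(y)$ and $I(z)\le I((y+z)/2)$, then $g(z)\ge4^{1-d}g(y)$.*

*Proof.* Assume $g(y)>0$. Then $I(z)<\infty$, so $g(z)>0$. Let $Z$ have the tilted density $g_0$ with mean $z$, so that $I(z)=\mathbb E\log(g_0(Z)/g(Z))$. The vector $(y+Z)/2$ has mean $(y+z)/2$. Log-concavity and Jensen's inequality give
$$
\begin{aligned}
I\Big(\frac{y+z}2\Big)&\le\mathbb E\log\frac{2^{d-1}g_0(Z)}{g((y+Z)/2)}\\
&\le(d-1)\log2+I(z)+\frac12\,\mathbb E\log\frac{g(Z)}{g(y)}\\
&\le(d-1)\log2+I(z)+\frac12\log\frac{g(z)}{g(y)}.
\end{aligned}
$$
The left side is at least $I(z)$, which proves the claim. □

The elasticity enters only through the following statement about two weights.

**Lemma 5.** *Let $p,q$ be independent with log-concave density $f$, where $\Gamma(f)\le\Gamma$. Let $0\le\tau\le1/8$ and $\alpha=e^\tau$. Conditionally on $\alpha p+q=s$, the variable $T=\alpha p-q-K\tau s$ satisfies $\mathbb Ee^{\theta T}\le\mathbb Ee^{-\theta T}$ for all $\theta\ge0$.*

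*Proof.* See the Appendix. □

Write $\Delta=\max_it_i-\min_it_i$. We say that $z$ is *ordered like* $t$ if $t_i\ge t_j$ implies $z_i\ge z_j$.

**Lemma 6.** *Let $z\in\mathbf 1+H$ be positive and ordered like $t$, with $\|z-\mathbf 1\|_1\ge8Kd\Delta$. Then the Cramér transform of $g_{x,t,w}$ satisfies $I(\mathbf 1)\le I(z)$.*

*Proof.* Relabel so that $t_1\ge\dots\ge t_d$. Since $\|z-\mathbf 1\|_1<2d$, we have $4K\Delta<1$. For $i<j$, define
$$T_{ij}(u)=u_i-u_j-K(t_i-t_j)(u_i+u_j).$$
A *transfer* subtracts $\delta$ from $u_i$ and adds it to $u_j$. We call it *admissible* if $0\le\delta\le T_{ij}(u)$.

*Step 1: admissible transfers do not increase $I$.* Condition on $w$ and on the weights of all objectives other than $i,j$. This fixes $R=(Y_k)_{k\ne i,j}$. It also makes $T=T_{ij}(Y)$ a nonnegative combination of independent variables of the form in Lemma 5. Multiplying their inequalities and averaging over the other objectives, we see that $\Lambda(\eta,\theta)=\log\mathbb E[e^{\eta\cdot R+\theta T}\mid w]$ satisfies
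$$\Lambda(\eta,\theta)\le\Lambda(\eta,-\theta),\qquad\forall\theta\ge0.$$
For $a\ge0$ and all $r,\eta,\theta$, it follows that
$$\eta\cdot r-\theta a-\Lambda(\eta,\theta)\le\eta\cdot r+|\theta|a-\Lambda(\eta,|\theta|).$$
Thus $I(r,-a)\le I(r,a)$ in the affine coordinates $(R,T)$. By convexity, $I(r,a')\le I(r,a)$ whenever $|a'|\le a$. A transfer fixes $r$ and replaces $a$ by $a-2\delta$, so the claim follows.

For a permutation $\pi$, let $z_i^\pi=1+4K(t_i-t_{\pi(i)})\in(0,2)$. Let $z^*$ be this vector for the reversal $\pi(i)=d+1-i$.

*Step 2: admissible transfers lead from $z$ to $z^*$.* The partial sums $\sum_{i\le k}(z_i-1)$ are concave in $k$, vanish at $k=0$ and $k=d$, and have maximum $\|z-\mathbf 1\|_1/2$. Therefore
$$\sum_{i\le k}(z_i-1)\ge4K\Delta\min(k,d-k)\ge\sum_{i\le k}(z_i^*-1).$$

Start with $u=z$. While $u\ne z^*$, let $j$ be the first index with $u_j<z_j^*$. Since the partial sums of $u$ dominate those of $z^*$, some $i<j$ has $u_i>z_i^*$. Transfer $\delta=\min(u_i-z_i^*,\,z_j^*-u_j)$. This preserves the domination and makes one more coordinate agree with $z^*$.

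The new vector $u'$ has $u_i'\ge z_i^*$ and $u_j'\le z_j^*$, so $T_{ij}(u')\ge T_{ij}(z^*)$. Moreover, $T_{ij}(z^*)\ge0$, because $z_i^*-z_j^*\ge4K(t_i-t_j)$ and $z_i^*+z_j^*\le4$. Hence $T_{ij}(u)\ge2\delta$, and the transfer is admissible.

*Step 3: admissible transfers lead from $z^*$ to $\mathbf 1$.* Suppose $i<j$ and $\pi(i)>\pi(j)$. Exchanging these two values changes $z^\pi$ by the transfer of $\delta=4K(t_{\pi(j)}-t_{\pi(i)})\ge0$. It is admissible, since
$$T_{ij}(z^\pi)=\delta+K(t_i-t_j)(4-z_i^\pi-z_j^\pi)\ge\delta.$$
Sorting $\pi$ in this way ends at the identity, for which $z^\pi=\mathbf 1$. □

It remains to choose $\varphi$. A multiple of $\|t\|_2^2$ meets the hypothesis of Lemma 6 only with a coefficient of order $Kd$, which would lose a factor $d^{d-1}$. The next lemma avoids this loss.

**Lemma 7.** *There is a function $\varphi_0:H\to\mathbb R$, homogeneous of degree two, and smooth and positive away from $0$, such that for every $t\ne0$:*

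1. *$\nabla\varphi_0(t)$ is ordered like $t$, and $\|\nabla\varphi_0(t)\|_1\ge d\Delta$.*
2. *$\nabla^2\varphi_0(t)\preceq A(t)$ for a positive definite operator $A(t)$ on $H$ with $\det A(t)\le17\cdot34^{d-1}$.*

*Proof.* See the Appendix. □

**Theorem 2.** *Suppose that every $f_e$ is log-concave with $\Gamma(f_e)\le\Gamma<\infty$. Then, for every $d\ge2$ and every feasible set $\mathcal X$,*
$$\Pr(\mathcal E)\ge\big(C(1+\Gamma)\big)^{1-d},\qquad C=4\cdot10^6.$$

*Proof.* We apply Lemma 2 with $\varphi=16K\varphi_0$. Its regularity and growth assumptions follow from homogeneity.

Let $t\in\Omega$. By Lemma 7, both $y(t)$ and $(y(t)+\mathbf 1)/2$ satisfy the hypotheses of Lemma 6. Lemma 4 with $z=\mathbf 1$ then gives $g(y(t))\le4^{d-1}g(\mathbf 1)$. We also have
$$0\preceq\nabla^2\varphi(t)-B(y(t))\preceq16K\,A(t).$$
Hence (4) holds with $L=17\,(4\cdot16\cdot34\,K)^{d-1}\le(C(1+\Gamma))^{d-1}$. □

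We have not tried to optimize $C$. Since the bounds are uniform, Theorems 1 and 2 remain true when $\mathcal X$ and the $f_e$ are themselves random, provided that the assumptions hold conditionally on them. For example, $c_{ie}$ may be an arbitrary nonnegative quality of element $e$, common to all objectives, plus independent uniform noise on $[0,1]$.

## 4 Upper bounds on the Selection Problem

### 4.1 Definition and modeling

Let all weights have the same log-concave density $f$. Let $c\in\mathbb R^d$ have independent coordinates with density $f$, and let $S=\sum_ic_i$, with density $f_S$. For $\theta$ in the interior of the support of $S$, define
$$b=\Pr(S>\theta),\qquad\nu(\theta)=\frac{\mathbb E[S;\,S>\theta]}d,\qquad\kappa(\theta)=\frac{f_S(\theta)\,\mathbb E\big[\|\Pi c\|^2\mid S=\theta\big]}{d-1}.$$
The Selection Problem has one compulsory element and asks us to choose a fraction $b$ of $N$ further elements:
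$$\mathcal X_{N,\varepsilon}=\Big\{(\varepsilon,s/N):\ s\in\{0,1\}^N,\ \sum_es_e=\lceil bN\rceil\Big\},\qquad\varepsilon>0 .$$

### 4.2 Results on the instances of the Selection Problem

**Proposition 1.** *For the feasible sets $\mathcal X_{N,\varepsilon}$,*
$$\limsup_{\varepsilon\to0}\,\limsup_{N\to\infty}\,\Pr(\mathcal E)\le\Big(1+\frac{\kappa(\theta)}{\nu(\theta)}\Big)^{1-d}.$$

*Proof.* For positive $\lambda\in\mathbb R^d$, define $r(\lambda)$ by $\Pr(\lambda\cdot c>r(\lambda))=b$, and let
$$m(\lambda)=\mathbb E[c;\ \lambda\cdot c>r(\lambda)].$$
The map $m$ is bounded and homogeneous of degree zero, and $m(\mathbf 1)=\nu\mathbf 1$. Let $m_N(\lambda)$ be the contribution to $P$ of the $\lceil bN\rceil$ optional elements with the largest $\lambda$-weighted sums. For each $\lambda$, the law of large numbers gives $m_N(\lambda)\to m(\lambda)$ almost surely.

*The limit in $N$.* Let $F$ be the upper semicontinuous version of the density of $c$. It is bounded and has exponential tails. A solution with objective vector $v$ is PF exactly when it is optimal for $\lambda=1/v$, taken coordinatewise. Integrating over the weights of the compulsory element gives
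$$\Pr(\mathcal E\mid\text{optional weights})=\int_{v>0}\varepsilon^{-d}F\Big(\frac{v-m_N(1/v)}\varepsilon\Big)\mathrm dv .$$
Almost surely, $m_N(\lambda)$ is bounded uniformly in $N$ and $\lambda$. Put $\Phi(v)=v-m(1/v)$. By Fubini's theorem and the reverse Fatou lemma,
$$\limsup_{N\to\infty}\Pr(\mathcal E)\le\int_{v>0}\varepsilon^{-d}F(\Phi(v)/\varepsilon)\,\mathrm dv. \tag{6}$$

*The derivative of $\Phi$.* Let $\chi(c)$ be $1$ or a coordinate of $c$. The map $(\lambda,r)\mapsto\mathbb E[\chi(c);\lambda\cdot c>r]$ is $C^1$, as one sees by integrating first in $c_1$ and using dominated convergence. Its derivative at $(\mathbf 1,\theta)$ in direction $(\xi,a)$ is
$$f_S(\theta)\,\mathbb E[\chi(c)(\xi\cdot c-a)\mid S=\theta].$$
For $\xi\in H$, symmetry gives $\mathbb E[\xi\cdot c\mid S=\theta]=0$ and $f_S(\theta)\mathbb E[c\,(\xi\cdot c)\mid S=\theta]=\kappa\xi$. The implicit function theorem then gives $r'(\mathbf 1)\xi=0$ and $m'(\mathbf 1)=\kappa\Pi$. Thus
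$$\Phi(\nu\mathbf 1)=0,\qquad\Phi'(\nu\mathbf 1)=\mathrm{Id}+(\kappa/\nu)\Pi .$$

*The limit in $\varepsilon$.* Among events of probability $b$, the event $\{\lambda\cdot c>r(\lambda)\}$ maximizes the integral of $\lambda\cdot c$. Hence $\sum_im_i(\lambda)\le d\nu$ and $\lambda\cdot m(\lambda)\ge\nu\sum_i\lambda_i$. With $\lambda=1/v$ and $\delta=\|\Phi(v)\|_\infty$, we obtain
$$\sum_iv_i\le d(\nu+\delta),\qquad(\nu-\delta)\sum_i\frac1{v_i}\le d .$$
So $\delta\to0$ forces $\sum_i(v_i/\nu+\nu/v_i-2)\to0$, that is, $v\to\nu\mathbf 1$.

Since $\Phi'(\nu\mathbf 1)$ is invertible and $m$ is bounded, it follows that $\|\Phi(v)\|\ge a_0\|v-\nu\mathbf 1\|$ for some $a_0>0$ and all $v>0$. After the substitution $v=\nu\mathbf 1+\varepsilon u$, the integrand in (6) therefore has an integrable bound independent of $\varepsilon$. By the reverse Fatou lemma, the upper limit of (6) is at most
$$\int F\big(\Phi'(\nu\mathbf 1)u\big)\,\mathrm du=(1+\kappa/\nu)^{1-d}.\qquad\square$$

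We can now state the main result. Let $\omega_d(f)$ be the infimum of $\Pr(\mathcal E)$ over all $n$ and all feasible sets, when all weights have density $f$.

**Theorem 3.** *For every log-concave density $f$ on $(0,\infty)$ and every $d\ge2$,*
$$\big(C(1+\Gamma(f))\big)^{1-d}\le\omega_d(f)\le\big(1+\Gamma(f)\big)^{1-d},$$
*where $C$ is the absolute constant of Theorem 2, and both bounds are $0$ if $\Gamma(f)=\infty$. In particular, $\omega_d(f)>0$ if and only if $\Gamma(f)<\infty$.*

*Proof.* The lower bound is Theorem 2. For the upper bound, take $\beta>0$ with $Z=\int f_\beta<\infty$. Integrating over the support of $S$ gives
$$\int\beta e^{\beta\theta}\kappa(\theta)\,\mathrm d\theta=\frac{\beta\,\mathbb E[e^{\beta S}\|\Pi c\|^2]}{d-1}=\beta\sigma_\beta^2Z^d$$
and
$$\int\beta e^{\beta\theta}\nu(\theta)\,\mathrm d\theta\le\frac{\mathbb E[e^{\beta S}S]}d=\mu_\beta Z^d .$$
Hence $\sup_\theta\kappa(\theta)/\nu(\theta)\ge\beta\sigma_\beta^2/\mu_\beta$ for every such $\beta$. This supremum is therefore at least $\Gamma(f)$, and Proposition 1 completes the proof. □

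**Corollary 1.** *For uniform weights on $[0,1]$, we have $1/3\le\omega_2\le2/3$ and $(2C)^{1-d}\le\omega_d\le(5/6)^{d-1}$. For half-normal weights, $1/3\le\omega_2\le1/2$. For exponential weights, $\omega_d=0$ for all $d\ge2$.*

*Proof.* For uniform weights with $d=2$ and $\theta=1$, we have $\kappa=1/6$ and $\nu=1/3$, so Proposition 1 gives $2/3$. At $\beta=2$, the uniform density has $\sigma_\beta^2=(1-\sinh^{-2}1)/4>0.068$ and $\mu_\beta=(1-e^{-2})^{-1}-1/2<0.66$, so $\Gamma>1/5$. The rest follows from Theorems 1 and 3 and the examples after (2). □

## 5 Conclusion

For linear objectives with independent weights from a log-concave density, the worst-case probability that a PF solution exists is determined by the elasticity of that density, up to an absolute constant per objective. When the elasticity is finite and the number of objectives is fixed, neither the size nor the structure of the feasible set can drive this probability to zero. The worst case does, however, decay exponentially with the number of objectives.

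Two questions remain open. The first is the exact value of $\omega_2$ for uniform weights, which lies between $1/3$ and $2/3$. The second is which guarantees hold when a sum objective is paired with a bottleneck objective, as in the experiments of [4].

## APPENDIX

We use two known facts about a log-concave density $h$ on $\mathbb R$ with standard deviation $\sigma$. Its *width* $\int h/\sup h$ lies between $\sigma$ and $\sqrt{12}\,\sigma$ [15]. Its mean is within $\sqrt3\,\sigma$ of any mode [16].

**Lemma 5.** *Let $p,q$ be independent with log-concave density $f$, where $\Gamma(f)\le\Gamma$. Let $0\le\tau\le1/8$ and $\alpha=e^\tau$. Conditionally on $\alpha p+q=s$, the variable $T=\alpha p-q-K\tau s$ satisfies $\mathbb Ee^{\theta T}\le\mathbb Ee^{-\theta T}$ for all $\theta\ge0$.*

*Proof.* Here we take $f$ upper semicontinuous, which does not affect the expectations.

First, every $f_\beta$ is integrable. Indeed, the set of such $\beta$ is an open interval, because integrable log-concave functions have exponential tails. If it had a finite right endpoint, (2) would keep $\mu_\beta=\frac{\mathrm d}{\mathrm d\beta}\log\int f_\beta$ bounded near that endpoint. Monotone convergence would then put the endpoint in the set, a contradiction.

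The point $u_0=s/(1+\alpha)$ is interior to the support of $f$. Choose $\beta\in\mathbb R$ such that $f_\beta$ is maximal at $u_0$. Write $p=u_0+z/\alpha$ and $q=u_0-z$, so that $z\in[-\alpha u_0,u_0]$, an interval of length $s$. The conditional density of $z$ is proportional to $k(z)e^{\eta z}$, where
$$k(z)=f_\beta(u_0+z/\alpha)\,f_\beta(u_0-z),\qquad\eta=\beta(1-1/\alpha).$$
Let $M(\theta)=\log\int e^{\theta z}k(z)\,\mathrm dz$.

*Step 1: $k$ is nearly symmetric.* For $z>0$, unimodality of $f_\beta$ gives
$$k(-z/\alpha)=f_\beta(u_0-z/\alpha^2)\,f_\beta(u_0+z/\alpha)\ge k(z).$$
Thus each nonempty superlevel interval of $k$ has midpoint at most $u_0(1-1/\alpha)/2\le\tau s/4$. Integrating over these intervals gives
$$M(\theta)-M(-\theta)\le\theta\tau s/2,\qquad\forall\theta\ge0. \tag{7}$$

*Step 2: if $\beta>0$, then*
$$M''(\theta)\le36\alpha^2\Gamma s/\beta,\qquad\forall\theta\in\mathbb R. \tag{8}$$
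Let $z^*$ maximize $k(z)e^{\theta z}$. By the sum rule for subdifferentials, we can write $\theta=\theta_1+\theta_2$ so that $z^*$ maximizes both
$$f_\beta(u_0+z/\alpha)e^{\theta_1z}\qquad\text{and}\qquad f_\beta(u_0-z)e^{\theta_2z}.$$

Without the exponentials, both factors are maximal at $0$. So $\theta_1,\theta_2\ge0$ if $z^*>0$, and $\theta_1,\theta_2\le0$ if $z^*<0$. If $z^*=0$, we can still choose them with a common sign, since their allowed values form intervals containing $0$. The two factors are proportional to $f_{\beta+\alpha\theta_1}(p)$ and $f_{\beta-\theta_2}(q)$. Hence one of them comes from a function $f_\gamma$ with $\gamma\ge\beta$ and with a mode in $[0,s]$.

Because the factors share a maximizer, the width of their product is at most the width of either one. It is also at most $s$. As $M''(\theta)$ is the variance of the normalized product,
$$M''(\theta)\le12\alpha^2\min(s,\sigma_\gamma)^2 .$$
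By (2) and the bound on the distance between mean and mode,
$$\sigma_\gamma^2\le\frac{\Gamma\mu_\gamma}\gamma\le\frac\Gamma\beta\big(s+\sqrt3\,\sigma_\gamma\big)\le\frac{3\Gamma}\beta\max(s,\sigma_\gamma).$$
Therefore $\min(s,\sigma_\gamma)^2\le s\sigma_\gamma^2/\max(s,\sigma_\gamma)\le3\Gamma s/\beta$, which proves (8).

*Step 3: conclusion.* Fix $\theta\ge0$. The derivative of $M(\eta+\theta)-M(\eta-\theta)$ in $\eta$ lies between $0$ and $2\theta\sup M''$. If $\beta\le0$, then $\eta\le0$. If $\beta>0$, then $0\le\eta\le\beta\tau$. In both cases, (7) and (8) give
$$M(\eta+\theta)-M(\eta-\theta)\le\theta\tau s\,\big(\tfrac12+72\alpha^2\Gamma\big).$$
Finally, $T=2z+(\alpha-1)u_0-K\tau s$, and $(\alpha-1)u_0=s\tanh(\tau/2)\le\tau s/2$. Applying the last bound with $2\theta$ gives
$$\log\mathbb Ee^{\theta T}-\log\mathbb Ee^{-\theta T}\le2\theta\tau s\,(1+72\alpha^2\Gamma-K)\le0,$$
since $72\alpha^2\le72e^{1/4}<100$. □

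**Lemma 7.** *There is a function $\varphi_0:H\to\mathbb R$, homogeneous of degree two, and smooth and positive away from $0$, such that for every $t\ne0$:*

1. *$\nabla\varphi_0(t)$ is ordered like $t$, and $\|\nabla\varphi_0(t)\|_1\ge d\Delta$.*
2. *$\nabla^2\varphi_0(t)\preceq A(t)$ for a positive definite operator $A(t)$ on $H$ with $\det A(t)\le17\cdot34^{d-1}$.*

*Proof.* Let $\psi(u)=-\log(1-u^2)$. Put $\varphi_0(0)=0$ and, for $t\ne0$,
$$\varphi_0(t)=\min_{s>\|t\|_\infty}Q(t,s),\qquad Q(t,s)=s^2\Big(d+\sum_i\psi(t_i/s)\Big).$$
With $r_i=(1-t_i^2/s^2)^{-1}\ge1$, we have
$$\partial_sQ=2s\Big(2d-\sum_i(r_i-\log r_i)\Big).$$
As $s$ increases, the last sum decreases from $\infty$ to $d$, with strictly negative derivative. So the minimizer $s=s(t)$ is unique and smooth, and it satisfies
$$\frac1d\sum_i(r_i-\log r_i)=2. \tag{9}$$
Hence $\varphi_0$ is homogeneous of degree two, and smooth and positive away from $0$.

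*Proof of 1.* The gradient is $s\,\Pi\big(\psi'(t_i/s)\big)_i$. It is ordered like $t$ because $\psi'$ is increasing. Its coordinates sum to zero and $\Delta<2s$, so Euler's identity gives
$$\frac\Delta2\|\nabla\varphi_0(t)\|_1\ge t\cdot\nabla\varphi_0(t)=2\varphi_0(t)\ge2ds^2\ge\frac{d\Delta^2}2 .$$

*Proof of 2.* Near $t$, we have $\varphi_0\le Q(\cdot,s(t))$, with equality at $t$. Thus $\nabla^2\varphi_0(t)\preceq A(t)$, where $A(t)$ is the compression to $H$ of the diagonal matrix with entries
$$\psi''(t_i/s)=2r_i(2r_i-1)\ge2.$$
Let $\bar r$ be the mean of the $r_i$. By (9) and Jensen's inequality, $\bar r-\log\bar r\le2$, so $\bar r\le3.15$. The function $\log(2r(2r-1))$ is increasing and concave for $r\ge1$. Hence the product of the diagonal entries is at most $(2\bar r(2\bar r-1))^d\le34^d$. By eigenvalue interlacing, $\det A(t)$ is at most the product of the $d-1$ largest entries, which is at most $34^d/2$. □
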